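# Diminishing Returns to Coarse Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a sender who is limited to $k$ messages face diminishing returns in $k$? We study Bayesian persuasion in which beliefs matter through the mean of a bounded $d$-dimensional statistic. The prior is arbitrary, and the sender's payoff is any bounded function of that mean. Returns diminish asymptotically, uniformly over games, if and only if $d\le 2$. For $d\le2$, the gap between the sender's value and its concave envelope in $k$ becomes a vanishing fraction of her gain from communication as $k$ grows, at a rate that does not depend on the game. For $d=3$ and every large $k$, some common-interest game has a gap above one tenth of that gain. The positive result rests on a mixing theorem: in two dimensions, a lottery over two large languages can be approximated by one language of about their expected size. We also prove an exact law for all $d$ and $k$. The concave envelope at $k$ is at most the value of $(d+1)k-d$ messages, and this number cannot be lowered.

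## 1 Introduction

A bank that grades borrowers must decide how many grades to use. Each grade has to be defined, audited and explained. The familiar advice is to add grades until the marginal benefit falls to the marginal cost. That advice is sound if the benefit is concave in the number of grades. Otherwise a modest extension can look worthless while a larger one is highly profitable.

Aybas and Turkel (2019) provide a framework for this question. They limit the sender of Kamenica and Gentzkow (2011) to $k$ messages and study her value $V(k)$. With nonnegative payoffs, they show that one more message adds at most $2V(k)/(k-1)$. This is a declining ceiling on returns, but it does not compare one increment with the next. In their belief-threshold games the increments do decline, until a final jump, and they use this to choose the size of a language by marginal analysis. We ask which persuasion games behave in this way.

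The answer depends on the *dimension* of the game, meaning the number of posterior expectations that determine the sender's payoff. Dimension one is linear persuasion. Dimension two includes the model of Rayo and Segal (2010), where a prospect has one value to the receiver and another to the sender. Neither restriction limits the number of states, actions or useful messages.

**The dimension threshold.** Let $\overline V$ be the concave envelope of $V$ as a function of $k$. Our main result is that, in dimension at most two,
$$
\overline V(k)-V(k)\le \varepsilon\,\bigl(V(k)-V(1)\bigr)\qquad\text{for all }k\ge k_0(\varepsilon).
$$
The threshold $k_0(\varepsilon)$ is the same for every prior and every bounded payoff. We assume no continuity, convexity or alignment of interests. Every large vocabulary is then approximately optimal at some constant price per message. In dimension three the conclusion is false, even when the two players have identical payoffs.

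**Mixing two languages.** Concavity usually comes from the freedom to mix two plans. Here mixing is expensive, because randomizing between two experiments requires the messages of both. We show that in two dimensions this expense can almost entirely be avoided for large languages. One can retain part of each language and drop the rest, leave the posterior mean of every retained message unchanged, and nearly reproduce the payoffs of the lottery.

**An exact law in every dimension.** The threshold result is asymptotic, and our $k_0(\varepsilon)$ is very large. We complement it with a statement that has no error term. In dimension $d$, for every $k$,
$$
\overline V(k)\le V\bigl((d+1)k-d\bigr).
$$
For each $d$ and each $k\ge2$, this fails in some game if one message is removed from the right side.

**Relationship to the literature.** Dughmi, Kempe and Qiang (2016) and Gradwohl, Hahn, Hoefer and Smorodinsky (2022) bound the share of the unconstrained value that $k$ messages secure, and they study computation. Lyu, Suen and Zhang (2023) characterize optimal coarse experiments in dimension one. Kleiner, Moldovanu, Strack and Whitmeyer (2024) and Whitmeyer (2026) describe the geometry of finite experiments in several dimensions. Our question concerns the shape of the value as the number of messages varies.

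Concavity in capacity does hold in the many-problem limit of Le Treust and Tomala (2019), where the sender can treat independent problems differently. Aggregating independent parts is also the source of convexity in Starr (1969). We have a single problem, and its messages compete for the same states. For one-dimensional problems with convex payoffs, exact concavity follows from the path-swapping argument for Monge costs (Aggarwal, Schieber and Tokuyama, 1994).

The closest mathematical work concerns geometric covering. Mustafa and Ray (2010) and Chaplick, De, Ravsky and Spoerhase (2018) combine two solutions by cutting a planar exchange graph into small pieces, in particular for halfspaces in $\mathbb R^3$. Badanidiyuru, Kleinberg and Lee (2012) show that halfspaces in $\mathbb R^4$ can encode hard covering problems. We borrow both ideas. Common-interest persuasion is a covering problem, and their methods are the natural route in that case. With conflicting interests, a message can lose all its value if its posterior mean moves slightly, and the exchange graph need not be sparse. Overcoming this is our main technical contribution. We use the halfspace bound of Clarkson and Shor (1989) and the separator theorem of Lee (2017).

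## 2 The Model

**Primitives.** A state $\omega$ is drawn from a common prior $\mu_0$ on a space $\Omega$, which may be infinite. The sender commits to an experiment. The receiver observes its message, forms a posterior $\mu$, and acts.

A game has *dimension at most $d$* if the sender's interim payoff can be written as
$$
\hat u^S(\mu)=v\bigl(\mathbb E_\mu[\theta]\bigr),
$$
where $\theta:\Omega\to\mathbb R^d$ is bounded and measurable and $v$ is bounded on the set of possible posterior means. This holds whenever both players' payoffs are affine in $\theta$ for each action and ties favor the sender, provided the resulting $v$ is bounded. Payoff terms that do not depend on the action can be ignored. Conversely, any $v$ arises when the receiver estimates $\theta$ under quadratic loss and the sender receives $v$ of the estimate.

**Coarse communication.** Let $V(k)$ be the supremum of the sender's expected payoff over experiments with at most $k$ messages. Her *gain from communication* is $V(k)-V(1)$. The least concave majorant of $V$ on the positive integers is
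$$
\overline V(k)=\sup\bigl\{(1-\lambda)V(m)+\lambda V(n):\ \lambda\in[0,1],\ (1-\lambda)m+\lambda n\le k\bigr\}.
$$
It is what she could obtain if the size of her language were random with mean at most $k$. Since $V$ is nondecreasing, it suffices to consider $V(k)$ itself and the chords with $m<k<n$ and $\lambda=(k-m)/(n-m)$.

**Messages as vectors.** Suppose message $a$ is sent with probability $f_a(\omega)$ in state $\omega$. We call $f_a(\omega)$ its *share* of the state, and we represent the message by
$$
x_a=\mathbb E\bigl[f_a\,(1,\theta)\bigr]\in\mathbb R^{d+1}.
$$
The first coordinate is its probability, and the direction of $x_a$ determines its posterior mean. A finite family of vectors is *feasible* if it arises from shares with $\sum_a f_a\le1$. One further message completes a feasible family to an experiment. Multiplying $x_a$ by $t\in[0,1]$ preserves feasibility. It makes the message less frequent without changing its posterior mean.

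## 3 The Dimension Threshold

**Theorem 1.**

*(i) For every $\varepsilon>0$ there is $k_0$ such that, in every game of dimension at most two and for every $k\ge k_0$,*
$$
\overline V(k)-V(k)\le\varepsilon\,\bigl(V(k)-V(1)\bigr).
$$

*(ii) For every sufficiently large $k$ there is a game of dimension at most three, with finitely many states and actions and identical payoffs for the two players, in which*
$$
\overline V(k)-V(k)>\tfrac1{10}\bigl(V(k)-V(1)\bigr).
$$

The content of part (i) is its uniformity. In any fixed game $V$ converges, so the gap eventually vanishes for the trivial reason that messages stop mattering. But in two dimensions messages can matter at any scale. For example, place $n$ equally likely states on a circle and reward the identification of each. Then $V(k)$ can grow linearly until $k=n$. Part (i) says that, at whatever large scale the vocabulary matters, it has no appreciable increasing returns.

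**Communication costs.** The theorem justifies approximate marginal analysis.

**Corollary 1.** *Consider a game of dimension at most two. Let $k\ge k_0(\varepsilon)$ and $G=V(k)-V(1)$.*

1. *For $1\le m<k$, we have $V(k+m)-V(k)\le V(k)-V(k-m)+2\varepsilon G$.*
2. *There is a price $c\ge0$ per message such that $V(n)-cn\le V(k)-ck+\varepsilon G$ for every $n$.*
3. *There is a sequence $c_1\ge c_2\ge\dots\ge0$, depending only on the game, such that $G\le c_1+\dots+c_{k-1}\le(1+\varepsilon)G$.*

The third statement has the form of the probability budget in Aybas and Turkel's threshold games, where the value before the final jump is a sum of the $k-1$ largest capacities. Up to a small relative error, every two-dimensional game has a value curve of that form for large $k$.

**Why three dimensions are different.** Arrange states in a table with $2n$ rows and $4n$ columns. There is an action for each row and each column, and a state pays off if the action names its row or its column. Each column also serves some states outside the table. The rows form a small language that covers the table, and the columns form a larger and better one.

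A language that combines rows and columns wastes messages, because every row overlaps every column. With suitable weights, the best values from $2n$, $3n$ and $4n$ actions are $1$, $9/8$ and $3/2$. The second block of $n$ messages is worth three times the first. The appendix realizes this pattern, up to vanishing errors, with payoffs that are affine in three moments.

## 4 Mixing Two Languages

Take two feasible families $(x_a)_{a\in I}$ and $(x_a)_{a\in J}$. Write $A=I\sqcup J$ and $N=|A|$. Given $\lambda\in[0,1]$, put $\lambda_a=\lambda$ for $a\in I$ and $\lambda_a=1-\lambda$ for $a\in J$. The family $(\lambda_ax_a)$ is feasible, but it generally uses all $N$ messages.

**Proposition 1.** *For every $\delta>0$ and integer $r\ge1$ there is $C=C(\delta,r)$ with the following property. Let $d\le2$. For any two feasible families, any $\lambda$, and any weights $w^1,\dots,w^r\in\mathbb R_+^A$, there is $t\in[0,1]^A$ such that $(t_ax_a)_{a\in A}$ is feasible,*
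$$
\#\{a:t_a>0\}\le\lambda|I|+(1-\lambda)|J|+\delta N+C,
$$
*and*
$$
\Bigl|\sum_a w^h_a(t_a-\lambda_a)\Bigr|\le\delta\sum_a w_a^h\qquad\text{for }h=1,\dots,r.
$$

The weights can record each message's probability, or its contribution to either player's payoff.

**The obstacle.** Let the state be uniform on a square. One experiment reports a vertical strip and the other a horizontal strip. Every message of the first overlaps every message of the second, just as in the table above. We therefore cannot simply retain some messages of each experiment. We must first change which states send them.

**The argument.** The proof has three steps. First, we give up a little frequency and spread each message over the states, keeping its posterior mean fixed. A concave program does this for both experiments together, and its multipliers describe the new shares by linear functions and bounded state prices.

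Second, say that two messages conflict if both take a substantial share of some state. The price description and planar geometry imply that deleting a few messages splits the conflict graph into groups of bounded size. This is the step that fails in dimension three.

Third, each group tosses a coin to choose between the two languages. Large shares are consistent within a group, and small shares average out across groups. A final correction restores each posterior mean exactly.

**Welfare.** Because several weights are allowed, the result applies to both players at once.

**Corollary 2.** *Suppose both players' interim payoffs take values in $[0,1]$ and are functions of the same two-dimensional posterior mean. For every $\varepsilon>0$ and all $k\ge k_1(\varepsilon)$, every weighted average of two payoff pairs attainable with $k$ messages is within $\varepsilon$, in each coordinate, of a pair attainable with $k$ messages.*

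## 5 Diminishing Returns in Every Dimension

In higher dimensions, concavity can be restored by enlarging the vocabulary. The next theorem gives the exact amount.

**Theorem 2.** *In every game of dimension at most $d$ and for every $k\ge1$,*
$$
\overline V(k)\le V\bigl((d+1)k-d\bigr).
$$
*For every $d\ge1$ and $k\ge2$ there is a game of dimension at most $d$, with finitely many states and continuous $v$, in which $\overline V(k)>V\bigl((d+1)k-d-1\bigr)$.*

Thus $j$ messages beyond the first, available on average, are worth at most $(d+1)j$ such messages available for sure. The sharpness example also shows that the error term in Theorem 1(i) cannot be dropped, even in dimension one.

For the upper bound, we keep the smaller language and let selected messages of the larger one override it. Preserving the meaning of each old message imposes $d$ linear equations, and the geometry of the resulting polytope limits how many new messages are needed.

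**A stopping rule.** Theorem 2 also limits how long the value can stall before rising again.

**Corollary 3.** *In a game of dimension at most $d$, for all $n>k$,*
$$
V(n)-V(k)\le(n-k)\bigl[V\bigl((d+1)k+1\bigr)-V(k)\bigr].
$$
*In particular, if $(d+1)k+1$ messages do no better than $k$, no finite number does better.*

## 6 Conclusion

Whether coarse communication has diminishing returns depends on how many expectations matter for payoffs. With one or two, the value of a large vocabulary is nearly concave in its size, whatever the conflict of interest. With three, substantial increasing returns can occur at arbitrarily large scales, even without conflict. In every dimension, multiplying the vocabulary by $d+1$ closes the gap.

We have not determined the best rate in Theorem 1(i), and our proof gives no useful estimate for small languages. The largest asymptotic gap in each dimension $d\ge3$ is also open.

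## A Proofs

### A.1 Smoothing, Separation and Repair

Let $d=2$. Dimension one is covered by adding a zero coordinate. Fix two feasible families, and call $I$ and $J$ the two *sides*. Write $\sigma(a)$ for the side containing $a$.

We may assume that $\Omega$ is finite. Complete both families to experiments, run them independently conditional on the state, and treat the pair of outcomes as a new state. Its statistic is the conditional mean of $\theta$. Both families remain feasible, and any family feasible for the new state is feasible for the old one. Discard null states and put $z_\omega=\mu_0(\omega)(1,\theta_\omega)\in\mathbb R^3$.

Shares $(f_a)_{a\in A}$ are *$\gamma$-smooth* if $\sum_{a\in\sigma}f_a(\omega)\le1$ for each side $\sigma$ and state $\omega$, and
$$
f_a(\omega)=\bigl(\ell_a(\hat z_\omega)-p_{\sigma(a)}(\omega)\bigr)_+ .
$$
Here each $\ell_a$ is linear, $\hat z_\omega$ is a positive multiple of $z_\omega$, and $0\le p_\sigma(\omega)\le P:=1/(2\gamma)$.

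The positive-part form is familiar from quadratically regularized transport (Blondel, Seguy and Rolet, 2018). We place the regularization in the constraints of both sides, which makes the prices bounded on a common scale.

**Lemma 1.** *For $\gamma\in(0,1)$ and a probability vector $\nu$ on $A$, there are $\gamma$-smooth shares $f$ and numbers $s_a\in[0,1]$ such that*
$$
\sum_\omega f_a(\omega)z_\omega=s_ax_a\quad\text{for all }a,\qquad \sum_a\nu_a(1-s_a)\le3\gamma .
$$

*Proof.* Put $Q(\omega)=\sum_{a\in A}f_a(\omega)^2$ and $\kappa=\gamma/(2|\Omega|)$. Maximize $\sum_a\nu_as_a-\kappa\sum_\omega Q(\omega)$ over $f\ge0$ and $s\in[0,1]^A$, subject to the displayed equations and
$$
\sum_{a\in\sigma}f_a(\omega)+\gamma Q(\omega)\le1\qquad\text{for all }\sigma,\omega .
$$
The original shares have $Q\le2$. Dividing them by $1+2\gamma$ gives a feasible point with objective at least $1-3\gamma$. So the optimum satisfies the required bound on $s$.

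The program is concave, and its nonlinear constraints hold strictly at the feasible point zero. Hence there are multipliers $\ell_a$ for the equations and $\pi_\sigma(\omega)\ge0$ for the inequalities. Put $e_\omega=2\kappa+2\gamma(\pi_I(\omega)+\pi_J(\omega))>0$. The first-order condition for $f_a(\omega)$ is
$$
\ell_a(z_\omega)-\pi_{\sigma(a)}(\omega)-e_\omega f_a(\omega)\le0,
$$
with equality if $f_a(\omega)>0$. Take $\hat z_\omega=z_\omega/e_\omega$ and $p_\sigma(\omega)=\pi_\sigma(\omega)/e_\omega$. ∎

For $c>0$, let $\Gamma_c$ be the graph on $A$ in which two messages are adjacent if both have share at least $c$ in some state.

**Lemma 2.** *For $\gamma,c,\beta\in(0,1)$ there is $M=M(\gamma,c,\beta)$ such that, for any $\gamma$-smooth shares, one can delete at most $\beta N$ vertices of $\Gamma_c$ so that every remaining component has at most $M$ vertices.*

We use two published results.

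* **Halfspaces** (Clarkson and Shor, 1989). Among $n$ points in general position in $\mathbb R^3$, halfspaces cut off $O(nD^2)$ subsets of size at most $D$. Consequently, for fixed $D$, only $O(n)$ pairs of points lie together in a closed halfspace that contains at most $D$ points. This consequence also holds for degenerate or repeated points: slightly enlarge the finitely many relevant halfspaces and then perturb the points.
* **Separators** (Lee, 2017, Theorem 1.1). A string graph with $m$ edges has a set of $O(\sqrt m)$ vertices whose deletion leaves components with at most two thirds of the vertices. Intersection graphs of convex sets in the plane are string graphs.

*Proof.* **Step 1: a counting bound.** Fix $D\ge1$, $\Lambda\ge1$ and $q\in(0,1)$. Call a pair $\{a,a'\}$ *exposed* if there are vectors $u_I$ and $u_J=\rho u_I$, with $\rho\in[1/\Lambda,\Lambda]$, such that

* $\ell_b(u_{\sigma(b)})\ge1$ for $b=a,a'$, and
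* $\ell_b(u_{\sigma(b)})\ge q$ for at most $D$ messages $b$.

We claim that each $A'\subseteq A$ contains $O(|A'|)$ exposed pairs, with a constant depending only on $(D,\Lambda,q)$.

Let $\rho'$ be the integer power of $q$ in $[\rho,\rho/q)$. In the dual of $\mathbb R^3$, represent $b\in A'\cap I$ by $\ell_b$, and $b\in A'\cap J$ by $\rho'\ell_b$. The halfspace $\{\ell:\ell(u_I)\ge1\}$ contains the points representing $a$ and $a'$. Every message represented in it has $\ell_b(u_{\sigma(b)})\ge q$, so it contains at most $D$ points. There are boundedly many choices of $\rho'$, and the halfspace bound proves the claim.

**Step 2: bounded degrees.** For $h>0$ put
$$
u^h_\sigma(\omega)=\frac{\hat z_\omega}{p_\sigma(\omega)+h},\qquad q_h=\frac{P+h/2}{P+h},\qquad \Lambda_h=\frac{P+h}{h}.
$$
The vectors $u_I^h(\omega)$ and $u_J^h(\omega)$ are proportional, with ratio in $[1/\Lambda_h,\Lambda_h]$. For $b\in\sigma$,
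$$
f_b(\omega)\ge h\ \Rightarrow\ \ell_b(u^h_\sigma(\omega))\ge1,\qquad f_b(\omega)<h/2\ \Rightarrow\ \ell_b(u^h_\sigma(\omega))<q_h. \tag{1}
$$
At most $8/c$ messages have share at least $c/4$ in a given state. Taking $h=c/2$, every edge of $\Gamma_{c/2}$ is therefore exposed with parameters $(\lceil8/c\rceil,\Lambda_{c/2},q_{c/2})$. So $\Gamma_{c/2}$ has at most $C_1N$ edges, where $C_1=C_1(\gamma,c)$. Delete the vertices whose degree in $\Gamma_{c/2}$ exceeds $\Delta=\lceil4C_1/\beta\rceil$. There are at most $\beta N/2$ of them.

**Step 3: convex sets in the plane.** For each remaining $a$, let $S_a=\{\omega:f_a(\omega)\ge c\}$ and $K_a=\operatorname{conv}\{\theta_\omega:\omega\in S_a\}$. Messages with empty $S_a$ are isolated in $\Gamma_c$ and can be ignored. The intersection graph of the sets $K_a$ contains what remains of $\Gamma_c$. We show that it is sparse.

Suppose $\vartheta\in K_a\cap K_{a'}$, where $a\ne a'$ are not adjacent in $\Gamma_{c/2}$. Some positive multiple $u$ of $(1,\vartheta)$ is a convex combination of the vectors $u^c_{\sigma(a)}(\omega)$ with $\omega\in S_a$. By (1), $\ell_a(u)\ge1$. If $b\ne a$ is not adjacent to $a$ in $\Gamma_{c/2}$, then $f_b<c/2$ throughout $S_a$. Hence
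$$
\ell_b(u)<q_c\ \text{ if }\sigma(b)=\sigma(a),\qquad \ell_b(u)<\Lambda_c\ \text{ otherwise.} \tag{2}
$$
Construct $u'=\rho u$ in the same way for $a'$. Then $\ell_{a'}(u)\ge1/\rho$ and $\ell_a(u')\ge\rho$.

If $a$ and $a'$ were on the same side, (2) would give both $1/\rho<1$ and $\rho<1$. So they are on opposite sides, and (2) gives $1/\Lambda_c<\rho<\Lambda_c$. On the side of $a$, only $a$ and its at most $\Delta$ neighbors can have $\ell_b(u)\ge q_c$. The same holds for $a'$ and $u'$. Thus $\{a,a'\}$ is exposed with parameters $(2\Delta+2,\Lambda_c,q_c)$.

Every edge of the intersection graph is therefore either such an exposed pair or an edge of $\Gamma_{c/2}$, where the remaining degrees are at most $\Delta$. Each induced subgraph on $n$ vertices has at most $C_2n$ edges, with $C_2=C_2(\gamma,c,\beta)$.

**Step 4: separation.** Apply the separator theorem repeatedly to components with more than $M$ vertices. Splitting a component of size $n$ deletes $O(\sqrt{C_2n})$ vertices. Charge $O(\sqrt{C_2/n})$ to each of its vertices. The sizes of successive components containing a given vertex fall geometrically, so its total charge is $O(\sqrt{C_2/M})$. For large $M$, at most $\beta N/2$ further vertices are deleted. ∎

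The last lemma converts approximate balance into an exact equation. It uses the standard net argument for zonotopes, as in Bourgain, Lindenstrauss and Milman (1989).

**Lemma 3.** *Let $\eta\in(0,1)$ and $y_1,\dots,y_n\in\mathbb R^3$. There are at most $(3/\eta)^3$ vectors $\phi\in\mathbb R^n_+$, called tests, each with $\sum_s\phi_s\le1$, such that the following holds. Suppose $H\ge1$, $\beta,R_1,\dots,R_n\in[0,H]$, and*
$$
\sum_s\phi_sR_s\ge\beta\sum_s\phi_s-\eta\qquad\text{for every test }\phi .
$$
*Then there are $R_s'\in[0,R_s]$ with $\sum_sR'_sy_s=(\beta-4H\eta)_+\sum_sy_s$.*

*Proof.* We may assume that some $y_s$ is nonzero and that $\beta>4H\eta$. Give the linear functionals on the span of the $y_s$ the norm $\|\ell\|=\sum_s|\ell(y_s)|$. Its unit sphere has an $\eta$-net of size at most $(3/\eta)^3$. For each $\ell$ in the net, take the test $\phi_s=\ell(y_s)_+$.

Since $|R_s-\beta|\le H$, approximation by the net gives, for every unit $\ell$,
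$$
\sum_s(R_s-\beta)\,\ell(y_s)_+\ge-\eta-H\eta\ge-2H\eta .
$$
Put $x=\sum_sy_s$. If $\ell(x)>0$, then $\sum_s\ell(y_s)_+\ge\max\{1/2,\ell(x)\}$. Therefore
$$
\sum_sR_s\,\ell(y_s)_+\ge(\beta-4H\eta)\,\ell(x).
$$
This inequality is trivial if $\ell(x)\le0$. Its left side is the support function of the compact convex set $\{\sum_sR'_sy_s:0\le R'_s\le R_s\}$. That set therefore contains $(\beta-4H\eta)x$. ∎

### A.2 Mixing Two Languages

**Proof of Proposition 1.** Assume $\delta<1/2$. If $\lambda<\delta$, take $t=0$ on $I$ and $t=1$ on $J$. The case $\lambda>1-\delta$ is symmetric. If $N\le C$, take $t_a=\lambda_a$. So we may assume that $\lambda\in[\delta,1-\delta]$ and that $N$ is as large as we wish in terms of $\delta$ and $r$.

Replace any zero weight vector by a positive one, and normalize each $w^h$ to sum to one. Let $\nu$ be their average, so that $w^h\le r\nu$.

**Step 1: parameters.** Set
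$$
\gamma=\frac{\delta}{100r},\qquad \eta=\frac{\delta\gamma}{4},\qquad T=(3/\eta)^3,\qquad \alpha=\frac{\gamma\delta\eta^2}{4T},\qquad \zeta=\frac{\gamma\delta\eta}{2}.
$$
Take $f$ and $s$ from Lemma 1. For each message $a$, take the tests of Lemma 3 for the vectors $(f_a(\omega)z_\omega)_{\omega\in\Omega}$. Let $\tau_a$ be their sum, a measure on $\Omega$ with mass at most $T$.

Define scales $1/2=c_0>c_1>\cdots$ as follows. Given $c=c_h$, let $M=M(\gamma,c,\gamma c)$ from Lemma 2. Choose $c'=c_{h+1}\in(0,c)$ so small that
$$
\sqrt{c'}\le\frac\gamma2,\qquad c'+\frac{2MT\sqrt{c'}}{\alpha}\le\frac\delta2,\qquad \frac{4Mc'}{\delta\gamma^2}\le\frac\zeta T. \tag{3}
$$
These scales depend only on $\delta$ and $r$. At level $h$ we classify shares and messages.

* A share is *heavy* if it is at least $c$, *light* if it is below $c'$, and *intermediate* otherwise.
* A message is *small* if $\nu_a\le1/(cN)$, *large* if $\nu_a>1/(c'N)$, and *intermediate* otherwise.

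A given share or message is intermediate at no more than one level. Among the first $\lceil(1+T)/\zeta\rceil$ levels, there is therefore one at which
$$
\nu(\text{intermediate messages})+\sum_a\nu_a\,\tau_a\{\omega:f_a(\omega)\text{ is intermediate}\}\le\zeta. \tag{4}
$$
Fix this level and its constants $c,c',M$.

**Step 2: groups.** Use Lemma 2 to delete at most $\gamma cN$ vertices from $\Gamma_c$. *Discard* the small messages among them, and all intermediate messages. The discarded messages have $\nu$-weight at most $\gamma+\zeta\le2\gamma$. All other messages, including every large one, are *retained*.

The small messages in each remaining component form a *group*, of size at most $M$. A state *belongs* to a group if some member has a heavy share there. Two messages with heavy shares in the same state are adjacent, so a state belongs to at most one group.

A group is *important* for $a$ if its states have $\tau_a$-mass above $\alpha$. Each message has at most $T/\alpha$ important groups. *Freeze* a group if it is important for a large message, or for more than $1/\sqrt{c'}$ messages. There are at most $c'N$ large messages, so at most $(T/\alpha)(c'+\sqrt{c'})N$ groups are frozen. By (3), at most $\delta N/2$ messages are large or lie in frozen groups.

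**Step 3: random choices.** Give each unfrozen group $g$ an independent Bernoulli variable $B_g$ with mean $\lambda$. For frozen groups put $B_g=\lambda$. Let $B(\omega)=B_g$ if $\omega$ belongs to $g$, and $B(\omega)=\lambda$ if it belongs to no group. A superscript $a$ means $B^a=B$ for $a\in I$ and $B^a=1-B$ for $a\in J$.

Put $\xi_a=B_g^a$ if $a$ is in group $g$, and $\xi_a=\lambda_a$ otherwise. Then $\mathbb E\xi_a=\lambda_a$. For retained $a$ define
$$
R^0_a(\omega)=\begin{cases}1,&\omega\text{ belongs to the group of }a\text{ or to a group important for }a,\\ B^a(\omega)/\lambda_a,&\text{otherwise.}\end{cases}
$$
These multipliers have mean one and lie in $[0,1/\delta]$.

The *load* of $\omega$ is the sum of $\xi_aR_a^0(\omega)f_a(\omega)$ over retained messages whose share there is not intermediate. Condition on $B(\omega)$. The terms are of three kinds.

1. The message is large, or lies in the group to which $\omega$ belongs. Its term equals $B^a(\omega)f_a(\omega)$. For large messages this uses the fact that their important groups are frozen.
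2. The message lies in another group, and $\omega$ belongs to an unfrozen group important for it. Its share is light. There are at most $1/\sqrt{c'}$ such terms, so their total is at most $\sqrt{c'}$.
3. Every other message also lies in a group to which $\omega$ does not belong, and has a light share. Its term is $\xi_aB^a(\omega)f_a(\omega)/\lambda_a$, with conditional mean $B^a(\omega)f_a(\omega)$.

The first and third kinds have total conditional mean at most $B(\omega)+(1-B(\omega))=1$. Summed by group, the terms of the third kind are conditionally independent and lie in $[0,Mc'/\delta]$. Their total therefore has conditional variance at most $Mc'/\delta$.

Call $\omega$ *overloaded* if its load exceeds $1+\gamma$. Chebyshev's inequality and (3) give
$$
\Pr(\omega\text{ is overloaded})\le\zeta/T. \tag{5}
$$
Put $R_a(\omega)=0$ if $\omega$ is overloaded or $f_a(\omega)$ is intermediate, and $R_a(\omega)=R^0_a(\omega)$ otherwise. In every state, the shares $\xi_aR_af_a/(1+\gamma)$ of the retained messages now sum to at most one.

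**Step 4: restoring posterior means.** Say that a retained message $a$ *passes* if $\sum_\omega\phi_\omega R_a(\omega)\ge\sum_\omega\phi_\omega-\eta$ for each of its tests $\phi$.

The sum $\sum_\omega\phi_\omega R^0_a(\omega)$ has mean $\sum_\omega\phi_\omega$. Only groups that are not important for $a$ contribute randomness, and each has $\phi$-mass at most $\alpha$. So the variance is at most $\alpha/\delta$. The probability that some test of $a$ falls more than $\eta/2$ below its mean is at most $4T\alpha/(\delta\eta^2)=\gamma$.

Replacing $R_a^0$ by $R_a$ lowers each test by at most $\delta^{-1}\tau_a(E_a)$, where $E_a$ is the set of states at which the multiplier was reset to zero. By (4) and (5), $\sum_a\nu_a\mathbb E\tau_a(E_a)\le2\zeta$. Markov's inequality now gives
$$
\sum_{a\text{ retained}}\nu_a\Pr(a\text{ does not pass})\le\gamma+\frac{2}{\delta\eta}\cdot2\zeta=3\gamma .
$$

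For each passing message, apply Lemma 3 with $H=1/\delta$ and $\beta=1$. It gives $0\le R'_a\le R_a$ with $\sum_\omega R_a'(\omega)f_a(\omega)z_\omega=(1-\gamma)s_ax_a$. Put
$$
t_a=\frac{1-\gamma}{1+\gamma}\,s_a\xi_a
$$
for these messages, and $t_a=0$ for all others. The shares $\xi_aR'_af_a/(1+\gamma)$ of the passing messages show that $(t_ax_a)$ is feasible. Moreover, $0\le t_a\le\xi_a\le1$ and
$$
\mathbb E\sum_a\nu_a(\xi_a-t_a)\le2\gamma+3\gamma+2\gamma+3\gamma=10\gamma .
$$
The four terms account for the scalar factor, Lemma 1, discarded messages and failures to pass.

**Step 5: choosing an outcome.** By Markov's inequality, with probability at least $4/5$ we have $\sum_a\nu_a(\xi_a-t_a)\le\delta/(2r)$. On that event, $0\le\sum_aw_a^h(\xi_a-t_a)\le\delta/2$ for every $h$.

Each group has $w^h$-weight at most $rM/(cN)$. So $\sum_aw_a^h\xi_a$ has variance at most $rM/(cN)$, and its mean is $\sum_aw^h_a\lambda_a$. The number of messages in unfrozen groups with $\xi_a=1$ has mean at most $\sum_a\lambda_a$ and variance at most $MN$.

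The constants $c$ and $M$ come from a finite list determined by $\delta$ and $r$. For large $N$, therefore, with probability at least $1/2$ all $r$ sums are within $\delta/2$ of their means and this number is at most $\sum_a\lambda_a+\delta N/2$.

Choose an outcome in both events. The weight inequalities follow. Any other message with $t_a>0$ is large or lies in a frozen group, and there are at most $\delta N/2$ of these. This proves the bound on the number of messages. ∎

**Proof of Corollary 2.** Apply Proposition 1 to the two experiments with three weights: each message's probability and its contributions to the two payoffs. The resulting family has at most $k+2\delta k+C$ messages. Its total probability is at least $1-2\delta$, and its payoffs are within $2\delta$ of the target.

Keep at most $k-1$ messages, choosing the most likely ones. For large $k$ this removes probability at most $3\delta$. Complete the experiment with one message, which has probability at most $5\delta$. Each payoff is then within $7\delta$ of the target. ∎

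### A.3 The Dimension Threshold

**Proof of Theorem 1(i).** Normalize $\mathbb E\theta=0$ and $v(0)=0$, so that $V(1)=0$. Write $x_a=(\pi_a,y_a)$ with $y_a\in\mathbb R^2$, and let $v_a=\pi_av(y_a/\pi_a)$. Null messages are omitted.

A feasible family is *balanced* if $\sum_ay_a=0$, and its *value* is $\sum_av_a$. Let $U(k)\ge0$ be the supremum of values of balanced families with at most $k$ messages. The message that completes a balanced family has mean zero and payoff zero. Hence
$$
V(k)\le U(k)\le V(k+1).
$$

**Step 1: thinning.** Take a balanced family with $n'\le n$ messages, and let $\beta\in[0,1]$. Maximize $\sum_at_av_a$ over $t\in[0,1]^{n'}$ subject to $\sum_at_ay_a=0$ and $\sum_at_a=\beta n'$. The constant vector $\beta$ is feasible. An optimal vertex has at most three fractional coordinates, and hence at most $\beta n+3$ nonzero ones. Therefore
$$
U(k)\ge\frac{k-3}{n}\,U(n)\qquad\text{for }3\le k\le n. \tag{6}
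$$

**Step 2: mixing balanced families.** We claim that for each $\delta\in(0,1)$ there is $C$ such that
$$
U(k')\ge(1-\lambda)U(m)+\lambda U(n)-\delta\bigl(U(m)+U(n)\bigr) \tag{7}
$$
whenever $k'\ge(1-\lambda)m+\lambda n+\delta(m+n)+C$.

Take balanced families $I$ and $J$ with at most $n$ and $m$ messages. On each side separately, maximize $\sum_at_av_a$ over multipliers $t_a\in[0,1]$ with $\sum_at_ay_a=0$. This does not lower the value. Linear programming duality gives a linear functional $\ell$ for that side such that $v_a\ge\ell(y_a)$ whenever $t_a>0$. Rescale the messages by $t$ and omit those with $t_a=0$. We may then assume that $\tilde v_a:=v_a-\ell(y_a)\ge0$ throughout. The value of any balanced rescaling of a side can be computed with $\tilde v$ in place of $v$.

On each side, apply Lemma 3 with $\eta=\delta/4$ to the vectors $(y_a,\tilde v_a)\in\mathbb R^3$. Extend the tests by zero to the other side, and use them as the weights in Proposition 1, with error $\eta$. Their number is bounded in terms of $\delta$.

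On side $I$, the resulting multipliers $t$ satisfy the hypothesis of Lemma 3 with $H=1$ and $\beta=\lambda$. On side $J$ they satisfy it with $\beta=1-\lambda$. We can thus lower them so that each side is exactly balanced and keeps a fraction $(\lambda-\delta)_+$, respectively $(1-\lambda-\delta)_+$, of its value. Lowering multipliers preserves feasibility and adds no messages. Taking suprema proves (7).

**Step 3: bounding a chord.** Fix $\varepsilon\in(0,1/4)$ and let $k$ be large in terms of $\varepsilon$. Take $m<k<n$ and $\lambda=(k-m)/(n-m)$. Put $W=(1-\lambda)U(m)+\lambda U(n)$ and $n^*=\lceil k/\varepsilon\rceil$.

There are $n'\le n^*$ and $\lambda'\in[0,1]$ such that
$$
(1-\lambda')m+\lambda'n'\le k+3,\qquad W\le(1-\lambda')U(m)+\lambda'U(n')+2\varepsilon U(k).
$$
If $n\le n^*$, keep $n$ and $\lambda$. Otherwise take $n'=n^*$ and $\lambda'=\lambda n/(n^*-3)$. Since $\lambda n\le k$, we have $\lambda\le\lambda'\le2\varepsilon$. The first inequality follows from $\lambda'n'=\lambda n+3\lambda'$. The second follows from $\lambda U(n)\le\lambda'U(n^*)$, which is (6).

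We have $m+n'\le2k/\varepsilon$, and (6) gives $U(m)+U(n')\le4U(k)/\varepsilon$. Apply (7) with $\delta=\varepsilon^2$ and $k'=\lfloor(1+3\varepsilon)k\rfloor$. It gives
$$
W\le U(k')+6\varepsilon U(k)\le(1+6\varepsilon)U(k').
$$
Finally, (6) gives $U(k')\le\frac{k'}{k-4}U(k-1)\le(1+4\varepsilon)V(k)$. Since $V\le U$, we conclude that
$$
\overline V(k)\le(1+6\varepsilon)(1+4\varepsilon)V(k).
$$
All lower bounds on $k$ depended only on $\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

**Proof of Theorem 1(ii).** Let $n=\lfloor(k-1)/3\rfloor$ and $N=6n$. There is a safe action with payoff zero, and there are risky actions $1,\dots,N$. The first $2n$ are *rows* and the other $4n$ are *columns*.

For each row $i$ and column $j$, create a state with target set $\{i,j\}$ and weight $w_\omega=1/(8n^2)$. For each column $j$, create a state with target set $\{j\}$ and weight $w_\omega=1/(8n)$. The total weight is $3/2$.

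Put $\kappa=1/(8N^4)$. For each state we construct a cubic polynomial $q_\omega$, with leading coefficient $b_\omega>0$, such that for $t\in\{1,\dots,N\}$,
$$
\kappa^tq_\omega(t)=1\ \text{ if }t\text{ is a target},\qquad \kappa^tq_\omega(t)\le1/N\ \text{ otherwise}. \tag{8}
$$
For target set $\{j\}$, take $q_\omega(t)=b_\omega(t-j+\frac12)^3$. For target set $\{i,j\}$, put $h=j-i\ge1$ and take
$$
q_\omega(t)=b_\omega\bigl(t-j+\tfrac12\bigr)\bigl((t-i)^2-\eta\bigr),\qquad \eta=\frac{\kappa^hh^2}{2h-1+\kappa^h}\in\bigl(0,\tfrac12\bigr).
$$
This choice of $\eta$ makes $\kappa^iq_\omega(i)=\kappa^jq_\omega(j)$. In both cases choose $b_\omega$ so that $\kappa^jq_\omega(j)=1$. At a non-target integer $t<j$ the polynomial is negative. For $j<t\le N$ we have $q_\omega(t)/q_\omega(j)\le8N^3$, so $\kappa^tq_\omega(t)\le8\kappa N^3=1/N$. This proves (8).

Let $Z=\sum_\omega w_\omega b_\omega$ and $\mu_0(\omega)=w_\omega b_\omega/Z$. Define $\theta(\omega)\in\mathbb R^3$ by $q_\omega(t)/b_\omega=t^3+\theta_1t^2+\theta_2t+\theta_3$. Give both players the payoff
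$$
u(t,\omega)=Z\kappa^t\bigl(t^3+\theta_1(\omega)t^2+\theta_2(\omega)t+\theta_3(\omega)\bigr).
$$
The game has dimension at most three, and $\mu_0(\omega)u(t,\omega)=w_\omega\kappa^tq_\omega(t)$.

With common interests, $V(k)$ is the maximum of $\mathbb E\max_{t\in S}u(t,\omega)$ over sets $S$ of at most $k$ actions. If $S$ has $x$ rows and $y$ columns, the states with a target in $S$ have total weight
$$
F(x,y)=1-\Bigl(1-\frac{x}{2n}\Bigr)\Bigl(1-\frac y{4n}\Bigr)+\frac{y}{8n}.
$$
By (8), the value of $S$ is at most $F(x,y)+3/(2N)$. It is at least $F(x,y)$ if $S$ contains the safe action. Hence $V(1)\ge0$, $V(2n+1)\ge1$ and $V(4n+1)\ge3/2$. It follows that $\overline V(k)\ge\overline V(3n+1)\ge5/4$.

On the segment $x+y=3n$, $n\le y\le3n$, the function $F$ is convex in $y$ and equals $9/8$ at both ends. Each further action raises $F$ by at most $1/(2n)$, and $k\le3n+3$. Thus $V(k)\le9/8+O(1/n)$. Consequently,
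$$
\overline V(k)-V(k)\ge\tfrac18-O(1/n),\qquad V(k)-V(1)\le\tfrac98+O(1/n),
$$
which proves the claim for large $k$. ∎

**Proof of Corollary 1.** For the first statement, use $V(k+m)+V(k-m)\le2\overline V(k)$. For the second, let $c$ be a supergradient of the nondecreasing concave function $\overline V$ at $k$. For the third, take $c_j=\overline V(j+1)-\overline V(j)$ and note that $\overline V(1)=V(1)$. In each case apply Theorem 1(i). ∎

### A.4 Diminishing Returns in Every Dimension

**Proof of Theorem 2.** Put $K=(d+1)(k-1)+1$.

**Step 1: overriding the smaller language.** Take $m<k<n$, and put $s=k-m$ and $\lambda=s/(n-m)$. Consider experiments with $n$ and $m$ messages, allowing null messages, and let $W_I$ and $W_J$ be their values. We must show that $V(K)\ge(1-\lambda)W_J+\lambda W_I$. This is immediate if $n\le K$ or $W_I\le W_J$, so assume neither holds.

Run the two experiments independently conditional on the state. Fix $w\in[0,1]^n$. When the outcomes are $(i,j)$, send $i$ with probability $w_i$ and send $j$ otherwise. Each message $i$ keeps its posterior mean. Each message $j$ keeps its mean $\bar\theta_j$ provided that
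$$
\sum_iw_i\,\mathbb E\bigl[(\theta-\bar\theta_j)\mathbf 1\{i,j\}\bigr]=0 .
$$
These $dm$ equations define a subspace $\mathcal L$ containing the all-ones vector $\mathbf 1$. For $w\in\mathcal L\cap[0,1]^n$, the new experiment uses at most $m+|\operatorname{supp}w|$ messages. Its value is $W_J+g(w)$, where $g$ is linear and $g(\mathbf 1)=W_I-W_J$.

**Step 2: decomposition.** Let $L=K-(d+1)m=(d+1)(s-1)+1$. We claim that $\mathbf 1$ is a sum of at most $p=\lceil(n-dm)/L\rceil$ nonnegative vectors of $\mathcal L$, each with at most $dm+L$ nonzero coordinates.

Suppose the current remainder $w\ge0$ has more than $dm+L$ nonzero coordinates, and restrict attention to its support. Both $0$ and $w$ are vertices of the polytope $\{u\in\mathcal L:0\le u\le w\}$. Follow a path of edges from $0$ to $w$. Let $u$ be the first vertex with at least $L$ coordinates at their upper bounds.

In the relative interior of the preceding edge, at most $L-1$ coordinates are at their upper bounds. At most $dm+1$ coordinates lie strictly between their bounds, because an edge has dimension one. Hence $u$ has at most $dm+L$ nonzero coordinates. Subtracting $u$ reduces the support of the remainder by at least $L$. Repeating this proves the claim.

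Since $n>K$, we have $n-m\ge(d+1)s$. Also $L-s=d(s-1)$ and $L-1=(d+1)(s-1)$. Thus $s(L-1)\le(n-m)(L-s)$, and
$$
p\le\frac{n-m+L-1}{L}\le\frac{n-m}{s}=\frac1\lambda .
$$
Some piece $u$ therefore has $g(u)\ge\lambda(W_I-W_J)$. It yields an experiment with at most $m+dm+L=K$ messages, as required.

**Step 3: sharpness.** Let $m=k-1$, so that $K=(d+1)m+1$. Write points of $\mathbb R^d$ in the form $\mathbb R\times\mathbb R^{d-1}$. For $j=1,\dots,m$, *block $j$* consists of the $d+1$ vertices
$$
(4j-1,0),\quad(4j+1,0),\quad(4j,e_1),\ \dots,\ (4j,e_{d-1})
$$
of a simplex, together with their barycenter. Here $e_1,\dots,e_{d-1}$ are the unit vectors. These points are the states, they are equally likely, and $\theta$ is the identity.

Let $S$ consist of the following $K$ points:

* the $m$ barycenters;
* the $m-1$ midpoints $(4j+2,0)$ for $j<m$;
* the two ends $(3,0)$ and $(4m+1,0)$;
* the $(d-1)m$ points $(4j,e_h)$.

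Let $\psi(x)=\sum_h|x_1-h|$, summed over odd $h$ from $3$ to $4m+1$. For an experiment with posterior mean $X$, define
$$
\mathcal E=\mathbb E\bigl[\psi(\theta)-\psi(X)+\operatorname{dist}(X,S)\bigr]\ge0 .
$$
We have $\mathcal E=0$ exactly when $X\in S$ almost surely and no message pools states whose first coordinates lie strictly on opposite sides of an odd integer.

Suppose $\mathcal E=0$. A message whose mean is the barycenter of block $j$ uses only that block, and it uses the vertices equally. A message at a midpoint uses the two adjacent vertices equally. A message at any other point of $S$ uses only the state at that point. It follows that each barycenter state always induces itself as the posterior mean.

It also follows that all vertices of block $j$ have the same probability $\beta_j$ of inducing a mean other than the barycenter. The midpoints force $\beta_1=\dots=\beta_m$. If this common number is zero, $X$ takes only the $m$ barycenters as values. If it is positive, $X$ takes all $K$ values in $S$. Both cases are feasible.

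Let $D(x)$ be the distance from $x$ to the nearest barycenter, and define the continuous payoff
$$
v(x)=D(x)+H\bigl(\psi(x)-\operatorname{dist}(x,S)-\mathbb E\psi(\theta)\bigr),\qquad H>0.
$$
An experiment has value $\mathbb ED(X)-H\mathcal E$. The two cases above give $V(m)\ge0$ and $V(K)\ge g_0$, for some $g_0>0$ independent of $H$. Hence $\overline V(k)\ge g_0/(K-m)$.

The experiments with at most $K-1$ messages form a compact set, on which $\mathbb ED(X)$ and $\mathcal E$ are continuous. On this set, $\mathcal E=0$ implies $\mathbb ED(X)=0$. Therefore $V(K-1)\to0$ as $H\to\infty$. For large $H$ we obtain $\overline V(k)>V(K-1)$. ∎

**Proof of Corollary 3.** The chord from $k$ to $n$ and Theorem 2 give
$$
V(k)+\frac{V(n)-V(k)}{n-k}\le\overline V(k+1)\le V\bigl((d+1)k+1\bigr).\qquad∎
$$
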